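# Conservation laws of toric grammars: what the language model forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split and merge process of Catoni and Mainguy recombines the sentences of a text without changing its word counts. We ask what else it conserves, and whether the conserved quantities remain visible in the language it defines from a large text. We show that, modulo counts of words and of sentence categories, the conservation laws form the second cohomology group of the partial semigroup of syntactic categories. For every reference grammar and every source with finite mean sentence length, we prove that the language estimated by a neutral version of the process converges almost surely to a Kullback–Leibler projection of the source. This limit can violate laws that every finite text obeys exactly, and we characterize the laws that fail for almost every source. For grammars presenting an amenable group, all the cohomological laws fail in this way, and the word counts themselves survive for every source if and only if the group has polynomial growth of degree at most four. For a grammar with four rules, we show that the lost quantity gathers in a single sentence, whose length is of order $\sqrt n$ and whose limit shape is explicit.

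## 1. Introduction to hidden conservation laws

When a regular exponential family is fitted to a sample by maximum likelihood, the fitted distribution gives each sufficient statistic its empirical mean. In the same way, a probabilistic Context Free Grammar fitted to a parsed corpus reproduces the mean number of uses of each rule [5].

The estimator of Catoni and Mainguy [3] seems to have this property by construction. It runs a Markov chain on texts, started from the observed text $T$, in which each speaker cuts the sentences he has heard into pieces and reassembles them. The estimated language $\widehat Q_T$ is the distribution of one sentence at equilibrium. If the total of a function $f$ over the text is unchanged by recombination, then the mean of $f$ under $\widehat Q_T$ is exactly its empirical mean. We call such a function a *conservation law*, or a *law* for short. Word counts are laws [3, Lemma 4.1], and the experiments of [3] suggest that global conservation matters for grammatical coherence.

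This raises two questions. What are all the laws? Do they still hold in the language obtained as the number $n$ of sentences grows?

The first question has an algebraic answer (Theorem 4.2). Besides the obvious laws there are hidden ones, classified by a second cohomology group.

For the second, we first prove that the limit language exists, without assuming that the source obeys the grammar (Theorem 5.1). We then find a dichotomy (Theorem 6.2). A law whose absolute value is bounded by another law holds in the limit for an open set of sources. Any other law fails for almost every source. In that case each speaker still transmits the conserved total exactly, but a vanishing proportion of the sentences makes a macroscopic contribution to it.

Even word counts can be lost. For a grammar that lets six words appear in any order, more than 93% of the occurrences of these words disappear in the limit. With five words, none does (Proposition 8.1).

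## 2. Texts, parses and exchanges

The asymptotic study of $\widehat Q_T$ was left open in [3]. The closest later work is that of Catoni and Mainguy on Markov substitute processes [4]. They show that, for finitely many finite substitute sets, the processes supported by a given finite union of components form an exponential family. Its sufficient statistics are extracted from the loops of a rewriting graph. They also report that Mainguy's thesis [11], which we know through their account, approximates the maximum likelihood estimator by simulation. The idea of linking these dynamics with maximum likelihood is theirs. We identify the statistics intrinsically, prove convergence on arbitrary infinite languages, and show that the likelihood equations can fail there.

Our passage from counting to convergence is the relative entropy method of Csiszár [6], which was applied to condensation in [10]. In those works the conditioning event is given by linear constraints. Here it is a communicating class, which the constraints need not determine. This difficulty is familiar for lattice walks [7].

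Let us begin with an example. Take the four local expressions

$$[_1\ \textit{big old}\qquad [_1\ \textit{old big}\qquad [_2\ \textit{house}\qquad [_2\ \textit{big old house}$$

and three copies of the sentence *big old house* $\bullet$, where $\bullet$ is the full stop. Exchanging two constituents with label 2, and then two with label 1, we reach the text

$$\textit{house}\ \bullet\qquad \textit{big big old old house}\ \bullet\qquad \textit{old big house}\ \bullet$$

In each sentence, count the pairs of positions where *big* precedes *old*, and subtract those where *old* precedes *big*. The total was $1+1+1$ and is now $0+4-1$. This quantity is a law, although it is not a function of the word counts.

We now fix the notation. The dictionary $D$ is finite. We write the finitely many local expressions $[_i\,b$ of the reference grammar as rules $i\to b$, and let $L_i\subset D^+$ be the set of strings derived from the label $i$. As in the experiment of [3], each sentence ends with its only full stop, and no local rule contains a full stop. A text $T$ is a finite sum of sentences, seen as an integer valued measure of mass $|T|$. We write $|s|$ for the length of a string and $\mu(f)=\sum_s\mu(s)f(s)$.

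A *parse* of a sentence is a derivation tree whose root piece is a string of words and labels, and whose other pieces are local rules. The parsing process of [3] extends a parse of each sentence until no root piece contains the right-hand side of a rule. The production process reassembles the pieces, conditionally on obtaining a text. Every allowed split or merge has positive probability. Hence the communication kernel satisfies

$$q(T,T')>0\iff T\text{ and }T'\text{ have parses with the same multiset of pieces.}$$

The parses need not be maximal here, since the same further splits can be applied to both families of roots.

Write $T\sim T'$ when $T'$ can be reached from $T$. This is an equivalence relation with finite classes, and it preserves $|T|$ and the word counts. It is also additive:

$$T\sim T'\implies T+U\sim T'+U.\tag{2.1}$$

Consequently, for texts $W_l\sim W_l'$,

$$T'-T=\sum_l(W'_l-W_l)\implies T'+U\sim T+U,\quad\text{where } U=\sum_lW_l.\tag{2.2}$$

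The simplest transitions are the *exchanges* between two sentences,

$$xuy+x'vy'\ \sim\ xvy+x'uy',\qquad u,v\in L_i.\tag{2.3}$$

Disjoint occurrences of $u$ and $v$ in one sentence can be swapped as well.

## 3. A roadmap towards the limit language

The definitions of [3] say which transitions are possible, and leave their probabilities free. This determines the laws, which we describe in Section 4. To study $\widehat Q_T$ in the later sections, we must also choose the invariant distributions.

Let $N(T)$ be the number of ordered sequences of sentences whose sum is equivalent to $T$. By (2.1),

$$N(T+U)\ge N(T)N(U).\tag{3.1}$$

**Definition 3.1.** The kernel $q$ is *neutral* if its invariant distribution on the class of each text $T$ is the image of the uniform distribution on these $N(T)$ sequences.

This choice is forced if we want the chain to preserve the distribution of an i.i.d. sample from the simplest model, in which the probability of a sentence is proportional to $\varepsilon^{|s|}$. It is always available within the definitions of [3].

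**Proposition 3.1.** *Fix any parsing process, and a positive probability distribution on each class. There is a production process for which these distributions are invariant. In particular, neutral kernels exist for every reference grammar.*

The proof is given in Appendix A.1. From Section 5 on, the kernel is neutral.

## 4. Obvious and hidden laws

**Definition 4.1.** A set $L$ of sentences is *closed* if it contains the right-hand side of (2.3) whenever it contains the left-hand side, whose two sentences may be equal. We write $L(S)$ for the smallest closed set containing $S$, and $L(\mu)=L(\operatorname{supp}\mu)$. A *law* on a closed set $L$, with values in an abelian group $\mathbb A$, is a map $f:L\to\mathbb A$ such that $T(f)=T'(f)$ for all equivalent texts $T,T'$ supported by $L$.

Fix a closed set $L$, and let $F$ be the set of nonempty factors of its sentences.

**Lemma 4.1.**

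1. *If $T$ is supported by $L$ and $T\sim T'$, then $T'$ is supported by $L$.*
2. *A map on $L$ is a law as soon as it is conserved by the exchanges (2.3).*
3. *If a text $U$ is supported by $L(T)$, then for all large $n$ there is $V\sim nT$ with $U\le V$.*

*Proof.* Choose $u_i\in L_i\cap F$ whenever this set is nonempty. For a string $b$ of words and such labels, let $b^\circ$ be obtained by replacing each label $j$ with $u_j$.

Suppose that $T$ is supported by $L$, and that $T$ and $T'$ have parses with the same pieces. In a sentence of $T$, replace each constituent with the corresponding $u_i$, working from the leaves to the root. At a piece $i\to b$, this replaces $b^\circ$ with $u_i$. We stay in $L$, and end at $e^\circ$, where $e$ is the root piece. Thus every $e^\circ$ belongs to $L$, and every $b^\circ$ to $L_i\cap F$. Running the procedure backwards in the parses of $T'$ proves the first point.

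If $f$ is conserved by exchanges, then for $u,v\in L_i\cap F$ the increment $\beta(u,v)=f(xuy)-f(xvy)$ does not depend on the context $(x,y)$. The same procedure gives

$$T(f)=\sum_{e}f(e^\circ)+\sum_{i\to b}\beta(b^\circ,u_i)=T'(f),$$

where the sums run over the common pieces. This proves the second point.

By (2.1), the sentences occurring in the classes of the texts $nT$, $n\ge1$, form a closed set. It therefore contains $L(T)$. Adding one such text for each sentence of $U$, and then further copies of $T$, proves the last point. ∎

Let $\approx$ be the equivalence relation on $F$ generated by $xuy\approx xvy$, for $xuy\in F$ and $u,v\in L_i\cap F$. We call the class $\bar u$ of a string $u$ its *category*. Equivalent strings have the same contexts in $L$. The set $M$ of categories is therefore a partial semigroup, where $\bar u\,\bar v=\overline{uv}$ is defined exactly when $uv\in F$.

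**Definition 4.2.** A *cocycle* is a map $\sigma$ from the composable pairs of $M$ to $\mathbb A$ such that

$$\sigma(p,q)+\sigma(pq,r)=\sigma(q,r)+\sigma(p,qr)$$

whenever $pqr$ is defined. The group $\mathrm H^2(M;\mathbb A)$ is the quotient of the cocycles by the coboundaries $\partial b(p,q)=b(pq)-b(p)-b(q)$, where $b:M\to\mathbb A$. To a cocycle we attach the function

$$f_\sigma(w_1\cdots w_\ell)=\sum_{j=2}^{\ell}\sigma\bigl(\overline{w_1\cdots w_{j-1}},\,\overline{w_j}\bigr),\qquad w_1\cdots w_\ell\in F.$$

A law is *obvious* if it has the form $s=w_1\cdots w_\ell\mapsto\psi(\bar s)+\sum_j\alpha(w_j)$, and *hidden* otherwise.

**Theorem 4.2.** *For every closed set $L$, the map $\sigma\mapsto f_\sigma$ induces an isomorphism*

$$\mathrm H^2(M;\mathbb A)\ \simeq\ \{\text{laws on }L\}\big/\{\text{obvious laws}\}.$$

*Proof.* The cocycle identity and an induction on $|v|$ give

$$f_\sigma(uv)=f_\sigma(u)+f_\sigma(v)+\sigma(\bar u,\bar v).\tag{4.1}$$

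Hence $f_\sigma(xuy)-f_\sigma(xvy)=f_\sigma(u)-f_\sigma(v)$ when $u\approx v$, and $f_\sigma$ is a law by Lemma 4.1.

If $\sigma=\partial b$, then $f_\sigma(s)=b(\bar s)-\sum_jb(\overline{w_j})$ is obvious. Conversely, suppose that $f_\sigma$ is obvious on $L$, with word weights $\alpha$. For $u=w_1\cdots w_\ell\in F$, put $b(u)=f_\sigma(u)-\sum_j\alpha(w_j)$. If $u\approx v$ and $xuy\in L$, then $b(u)-b(v)=b(xuy)-b(xvy)=0$. So $b$ is a function on $M$, and (4.1) gives $\sigma=\partial b$.

It remains to prove surjectivity. Let $f$ be a law. By telescoping, $\beta(u,v)=f(xuy)-f(xvy)$ is independent of the context for all $u\approx v$. Choose a representative $\rho(p)$ of each category, and put

$$g(u)=\beta\bigl(u,\rho(\bar u)\bigr),\qquad \sigma(p,q)=\beta\bigl(\rho(p)\rho(q),\rho(pq)\bigr).$$

In the string $uv$, replace first $u$, then $v$, then the whole string by its representative. This gives $g(uv)=g(u)+g(v)+\sigma(\bar u,\bar v)$. Expanding $g(uvw)$ in two ways shows that $\sigma$ is a cocycle. Expanding $g(s)$ word by word gives

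$$f(s)=f(\rho(\bar s))+\sum_jg(w_j)+f_\sigma(s).\qquad∎$$

This is an analogue of Hopf's formula for groups [2]. The laws determine the classes once the speakers are given enough spare sentences, as we now show. The first point below is essentially contained in [4].

**Proposition 4.3.** *Let $L=L(T_0)$ for some text $T_0$.*

1. *The real laws on $L$ form a finite dimensional space.*
2. *Two texts $T,T'$ supported by $L$ agree on all laws, with values in all abelian groups, if and only if $T+nT_0\sim T'+nT_0$ for some $n$.*

*Proof.* In the proof of Lemma 4.1, each $\beta(u,u_i)$ is a sum of terms $\beta(b^\circ,u_j)$ along a derivation of $u$. A law is thus determined by these finitely many numbers and its values on $\operatorname{supp}T_0$.

For the second point, consider the free abelian group on $L$ modulo the differences of equivalent texts. The quotient map is a law. If $T$ and $T'$ agree on it, (2.2) gives $T+U\sim T'+U$, and Lemma 4.1 lets us replace $U$ with $nT_0$. The converse is clear. ∎

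The spare sentences are needed. In our example, three copies of *big big old old house* $\bullet$ admit no nontrivial transition. Yet, by the list of laws in Section 8, they have the same real totals as the three sentences with adjective strings $\textit{big}^3\textit{old}^3$, $(\textit{big old})^3$ and the empty string.

## 5. The limit language

Let $\mathcal M$ be the set of subprobability measures $Q$ on sentences such that $Q^T=\prod_sQ(s)^{T(s)}$ is constant on each class. It is compact for pointwise convergence, and stable under normalization. By Lemma 4.1, $Q\in\mathcal M$ exactly when its support is closed and $\log Q$ is a law on it. The probability measures in $\mathcal M$ are thus Markov substitute measures in the sense of [4].

For a finite measure $\mu$, put

$$h(\mu)=\min_{Q\in\mathcal M}\mu(-\log Q).$$

Compactness and Fatou's lemma show that the minimum is attained, and that $h$ is lower semicontinuous for pointwise convergence.

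We call *source* a probability distribution $P$ on sentences with finite mean length. Taking $Q(s)=(2|D|)^{-|s|}$ shows that $h(P)<\infty$. We write $\mathcal K$ for the Kullback–Leibler divergence.

**Theorem 5.1.** *For every reference grammar and every source $P$, the minimum $h(P)$ is attained at a unique $P^*\in\mathcal M$. It is a probability measure with support $L(P)$. If $T_n$ is the sum of the first $n$ terms of an i.i.d. sequence with distribution $P$, then almost surely*

$$\frac1n\log N(T_n)\to h(P),\qquad \mathcal K\bigl(\widehat Q_{T_n},P^*\bigr)\to0.$$

*More generally, for fixed $j$, the joint distribution of $j$ sentences drawn without replacement from the equilibrium text converges in the same sense to $(P^*)^{\otimes j}$.*

The main step is a lower bound on the size of the classes, proved in Appendix A.2.

**Lemma 5.2.** *For every text $T$, $\lim_n n^{-1}\log N(nT)\ge h(T)$.*

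*Proof of Theorem 5.1.* A minimizer has mass one, since otherwise normalizing would improve it. The geometric mean of two minimizers is a minimizer, so it has mass one. By the Cauchy–Schwarz inequality, the two are equal. The support of $P^*$ is closed and contains that of $P$. The restriction of $P^*$ to $L(P)$ is again a minimizer, so this support is $L(P)$.

Let $\mu=T/r$, where $T$ is a text, $r$ is a positive integer, and $\mu<P$ on $\operatorname{supp}T$. Almost surely $T_n\ge\lfloor n/r\rfloor T$ for large $n$. By (3.1) and Lemma 5.2, $\liminf n^{-1}\log N(T_n)\ge h(\mu)$. Letting $\mu$ tend to $P$ along a sequence gives

$$\liminf_n n^{-1}\log N(T_n)\ge h(P).\tag{5.1}$$

Let $\mathbb U_n$ be the uniform distribution on the $N(T_n)$ sequences, and $\mathbb U_n^{(j)}$ its marginal on $j$ coordinates. By neutrality, $\mathbb U_n^{(1)}=\widehat Q_{T_n}$. The measure $(P^*)^{\otimes n}$ is constant on these sequences. Exchangeability and subadditivity of entropy therefore give

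$$0\le\lfloor n/j\rfloor\,\mathcal K\bigl(\mathbb U_n^{(j)},(P^*)^{\otimes j}\bigr)\le\mathcal K\bigl(\mathbb U_n,(P^*)^{\otimes n}\bigr)=T_n(-\log P^*)-\log N(T_n).$$

By the law of large numbers, $n^{-1}T_n(-\log P^*)\to h(P)$. With (5.1), the right-hand side is $o(n)$, which proves all the claims. ∎

The same proof applies to the replicated texts $nT$, with $P=T/|T|$.

## 6. Surviving and vanishing laws

From now on laws are real valued. If $f$ is a $P$-integrable law on $L(P)$, then

$$\widehat Q_{T_n}(f)=n^{-1}T_n(f)\to P(f).\tag{6.1}$$

**Definition 6.1.** The law $f$ *survives* at $P$ if it is $P^*$-integrable and $P^*(f)=P(f)$. It is *dominated* if $|f|\le g$ for some law $g$.

**Lemma 6.1.** *Let $f$ be a $P$-integrable law on $L(P)$. If $f\ge0$, then $P^*(f)\le P(f)$. If $P^*(e^{\varepsilon|f|})<\infty$ for some $\varepsilon>0$, then $f$ survives.*

*Proof.* The first claim follows from (6.1) and Fatou's lemma. For the second, $P^*e^{tf}/P^*(e^{tf})$ belongs to $\mathcal M$ for small $|t|$. Hence $\log P^*(e^{tf})-tP(f)$ is minimal at $t=0$, where its derivative vanishes. ∎

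For a finite set $S$ of sentences, let $\Delta_S$ be the open simplex of sources with support $S$.

**Theorem 6.2.** *Let $L$ be the closure of a finite set. For every sufficiently large finite set $S\subset L$:*

1. *there is a nonempty open subset of $\Delta_S$ on which all dominated laws survive;*
2. *a law that is not dominated survives only on a Lebesgue null subset of $\Delta_S$.*

*Proof.* Let $\mathcal V$ be the finite dimensional space of laws on $L$, and $\mathcal V_0$ the subspace of dominated ones. Take $S$ so large that $L(S)=L$ and restriction to $S$ is injective on $\mathcal V$. For $P\in\Delta_S$, the law $-\log P^*$ is nonnegative, so it belongs to $\mathcal V_0$.

Choose a law $g_0$ that dominates the length and a basis of $\mathcal V_0$. For large $\lambda$, the distributions $Q_g\propto e^{-g}$ on $L$ are defined for all $g$ near $\lambda g_0$ in $\mathcal V_0$. Let $\Phi:L\to\mathbb R^d$ list a basis of $\mathcal V_0$ modulo constants. Its covariance under $Q_g$ is positive definite, so the means $Q_g(\Phi)$ fill a neighbourhood $O$ of $Q_{\lambda g_0}(\Phi)$, which we take open.

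For large $S$, the open set $\{P\in\Delta_S:P(\Phi)\in O\}$ is nonempty, as it contains $Q_{\lambda g_0}$ conditioned on $S$. If $P(\Phi)=Q_g(\Phi)$, then

$$P(-\log P^*)=Q_g(-\log P^*)\ge Q_g(-\log Q_g)=P(-\log Q_g).$$

Thus $P^*=Q_g$, which proves the first point.

Two sources in $\Delta_S$ that agree on $\mathcal V_0$ have the same limit, since each limit is then a minimizer for both. If $f\notin\mathcal V_0$, there is a signed measure $v$ on $S$ that annihilates $\mathcal V_0$ but not $f$. Along a line with direction $v$, the limit $P^*$ is constant while $P(f)$ is strictly monotone. So $f$ survives at no more than one point of each such line. Compactness of $\mathcal M$ and uniqueness of the minimizer make $P\mapsto P^*$ pointwise continuous on $\Delta_S$. The set where $f$ survives is therefore Borel, and Fubini's theorem concludes. ∎

## 7. Comparison with other models

### 7.1. Comparison with finite state models

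With finitely many categories, the usual likelihood equations hold.

**Proposition 7.1.** *If the set $M$ of categories of $L(P)$ is finite, every law survives at $P$.*

*Proof.* By Theorem 4.2, every law is $O(|s|)$. Write $\log P^*$ as an obvious law with word weights $\alpha$, plus some $f_\sigma$. On the categories of prefixes of sentences, consider the matrix

$$B(p,p')=\sum_{w\in D:\ p\bar w=p'}e^{\alpha(w)+\sigma(p,\bar w)}.$$

A path from $p$ to $p'$ can be completed into a sentence by a fixed prefix and a fixed suffix. Since $P^*$ is summable, $\sum_\ell B^\ell(p,p')<\infty$ for all $p,p'$, and $B$ has spectral radius less than one. The length thus has an exponential moment under $P^*$, and Lemma 6.1 applies. ∎

### 7.2. Comparison with random walks on groups

Let $G$ be a finitely presented group. Choose a finite semigroup presentation $\langle D_0\mid u_r=v_r\rangle$ of $G$, where $D_0$ carries an involution $a\mapsto a^{-1}$ representing inversion. Take the rules $r\to u_r$ and $r\to v_r$. The set

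$$L_G=\{w\bullet\ :\ w\in D_0^+,\ w=1\text{ in }G\}$$

is closed. It is the closure of any of its sentences containing all the $u_r$ and $v_r$. In this subsection, all sources satisfy $L(P)=L_G$.

Following Neumann and Reeves [13], a class in $\mathrm H^2(G;\mathbb R)$ is *weakly bounded* if it contains a cocycle with $\sup_x|\sigma(x,y)|<\infty$ for each $y$.

**Theorem 7.2.** *The laws on $L_G$, modulo the obvious ones, form $\mathrm H^2(G;\mathbb R)$. Moreover:*

1. *A law is dominated if and only if its class is weakly bounded.*
2. *If $G$ is amenable, no hidden law is dominated, and $P^*(w_1\cdots w_\ell\bullet)\propto\prod_j\xi(w_j)$ for a positive subprobability measure $\xi$ on $D_0$.*
3. *If $G$ is amenable, the word counts survive at every source if and only if $G$ has polynomial growth of degree at most $4$.*

The proof is given in Appendix A.3. That weakly bounded classes of amenable groups vanish is known, see [9].

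In the amenable case, the limit is thus a model of independent words, conditioned to form a correct sentence. Each hidden law fails for almost every source, in the sense of Theorem 6.2. For a hyperbolic group the situation is the opposite. Every integral class is bounded [13, Theorem 3.1], and these classes span $\mathrm H^2(G;\mathbb R)$. All the hidden laws then survive together on an open set of sources.

## 8. A small example

Let us return to the adjectives of Section 2, and allow $m\ge2$ of them. The rules are

$$\{i,j\}\to a_ia_j\mid a_ja_i\quad(1\le i<j\le m),\qquad *\to c\mid a_1\cdots a_m\,c.$$

Consider the closed set $L^{(m)}$ of sentences $wc\bullet$ in which every $a_i$ occurs the same number $k\ge0$ of times. Let $A_{ij}$ be the number of pairs of positions where $a_i$ precedes $a_j$, minus the number where $a_j$ precedes $a_i$. Put

$$r_k=\frac{(mk)!}{(k!)^m\,m^{mk}},\qquad\lambda_m=\lim_{t\uparrow1}\frac{\sum_kk\,t^kr_k}{\sum_kt^kr_k}.$$

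Since $r_k\sim\sqrt m\,(2\pi k)^{-(m-1)/2}$, the constant $\lambda_m$ is finite exactly when $m\ge6$.

**Proposition 8.1.** *The laws on $L^{(m)}$ are spanned by $1$, $k$ and the $A_{ij}$. If $L(P)=L^{(m)}$, then $P^*(wc\bullet)\propto(t\,m^{-m})^{k}$, where $t\in(0,1]$ is determined by*

$$P^*(k)=\min\{P(k),\lambda_m\}.$$

*Proof.* For $i<j$, replacing $a_ia_j$ with $a_ja_i$ lowers $A_{ij}$ by two and leaves the other functions unchanged. Replacing $c$ with $a_1\cdots a_mc$ raises $k$ and each $A_{ij}$ by one. These functions are thus laws, and their combinations realize arbitrary increments. As $L^{(m)}$ is a single category, the increments determine a law up to a constant.

On the string $a_{\pi(1)}^k\cdots a_{\pi(m)}^k$, a combination $\sum_{i<j}\beta_{ij}A_{ij}$ equals $k^2\sum\pm\beta_{ij}$. Reversing the order $\pi$ changes its sign. In a nonnegative law, all these signed sums must therefore vanish. Comparing two orders that differ by an adjacent transposition gives $\beta_{ij}=0$.

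Applied to $-\log P^*$, this gives the form of $P^*$. Finally, $t$ minimizes $\log\sum_kt^kr_k-P(k)\log t$ on $(0,1]$. Its derivative in $\log t$ increases from $-P(k)$ to $\lambda_m-P(k)$, which gives the stated equation. ∎

Take for $P$ the uniform distribution on the $m!$ sentences with $k=1$. For $m\le5$ the word counts survive. For $m=6$, Stirling's bounds give $r_k\le\sqrt6\,(2\pi k)^{-5/2}$ for $k\ge1$, so that

$$P^*(k)=\lambda_6\le\sqrt6\,(2\pi)^{-5/2}\zeta(3/2)<0.065,$$

although $\widehat Q_{T_n}(k)=1$ for every $n$.

For $m=2$ we can say exactly where the lost quantity goes. Write $a,b,A$ for $a_1,a_2,A_{12}$, and start from $n$ copies of $abc\bullet$. The exchanges of Section 2 produce both sides of every rule, so this sentence generates $L^{(2)}$. Proposition 8.1 gives

$$P^*(wc\bullet)=3^{-1/2}\,6^{-k}.$$

In the limit, *old big house* is exactly as likely as *big old house*. The mean of $A$ is $0$, whereas it is $1$ for every finite $n$.

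Let $y_j$ be the number of $a$'s minus the number of $b$'s among the first $j$ letters of $w$. Then $A=\sum_jy_j$, since both sides vanish on the empty string and have the same increments. Define

$$\theta=\operatorname{arcosh}\sqrt{3/2},\qquad\varphi(p)=\log\frac{\cosh\theta}{\cosh p},\qquad W=\int_{-\theta}^{\theta}\varphi(p)\,dp,\qquad\tau=\frac{2\theta}{\sqrt W}\simeq3.14.$$

**Theorem 8.2.** *Draw a text from the invariant distribution on the class of $n$ copies of $abc\bullet$. Let $wc\bullet$ be a longest sentence, and $\ell=|w|$. Then, in probability,*

$$\frac{\ell}{\sqrt n}\to\tau,\qquad\frac{A(w)}n\to1,\qquad\max_{j\le\ell}\left|\frac{y_j}{\sqrt n}-\frac{\varphi\bigl(\theta(1-2j/\ell)\bigr)}{\sqrt W}\right|\to0,$$

*and the second longest sentence has length $o(\sqrt n)$.*

The proof is given in Appendix A.4. A single run-on sentence carries the preference for the order *big old* of the whole original text.

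## 9. Conclusion

Exact conservation along the chain of speakers does not imply conservation in the limit language. We have shown that:

- the hidden laws are the second cohomology classes of the partial semigroup of categories;
- the neutral estimator converges for every fixed grammar and every source with finite mean length;
- undominated laws fail in the limit for almost every source, and even word counts can fail.

We have not treated a reference grammar estimated from the same text. Nor have we proved that the words lost for $m\ge6$ gather in a single sentence. This would require a finer control of the classes than Lemma 5.2 provides.

## Appendix A. Proofs

### A.1. Existence of neutral kernels

*Proof of Proposition 3.1.* We use matrix scaling, in the manner of Sinkhorn [16]. Let $K(T,\mathscr G)$ be the probability that parsing $T$ gives the grammar $\mathscr G$. Fix some production process, and let $B(\mathscr G,T)$ be its output distribution, conditioned on being a text.

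Work on one class, with prescribed distribution $\pi$, and on the finitely many grammars obtained by parsing its texts. By [3, Proposition 7.2], $K(T,\mathscr G)>0$ if and only if $B(\mathscr G,T)>0$.

Minimize $\sum J\log(J/B)$ over the nonnegative matrices $J(\mathscr G,T)$ that vanish where $B$ does and have marginals $\pi K$ and $\pi$. The matrix $\pi(T)K(T,\mathscr G)$ is feasible and positive on the support of $B$. As $x\log x$ has slope $-\infty$ at zero, the minimizer is positive there too. Lagrange multipliers give $J(\mathscr G,T)=\phi(\mathscr G)B(\mathscr G,T)\psi(T)$, with $\phi,\psi>0$. The stochastic matrix $B_\psi(\mathscr G,T)\propto B(\mathscr G,T)\psi(T)$ then satisfies $\pi KB_\psi=\pi$.

Define $\psi$ in this way on every class, and put $\psi=1$ on all other terminal states of the production process. Let $Z(\mathscr G)$ be the expected terminal value of $\psi$, starting from $\mathscr G$. It is finite and positive, because there are finitely many production paths. Multiply the probability of each merge $\mathscr G\to\mathscr G'$ by $Z(\mathscr G')/Z(\mathscr G)$. This gives a time homogeneous chain with the same possible merges, hence a production process. Its conditioned output is $B_\psi$. ∎

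### A.2. The size of communicating classes

*Proof of Lemma 5.2.* The limit $\eta=\lim n^{-1}\log N(nT)$ exists by (3.1).

Fix $r\ge1$, and let $V_1,\dots,V_p$ be the texts equivalent to $rT$. Put $V=\sum_jV_j$, so that $V\sim prT$. Let $\Lambda$ be the lattice generated by the differences $V_i-V_j$, and $E$ its real span. Let $\Pi$ be the rational polytope of probability vectors on $\operatorname{supp}V$ that lie in $V/|V|+E$. It contains $T/|T|$.

We claim that $\eta\ge|T|\,H(Q)$ for all $Q\in\Pi$, where $H$ is the Shannon entropy. By continuity we may assume that $Q$ is rational. Choose $m\ge1$ such that $V'=m|V|Q$ is a text and $V'-mV\in\Lambda$. By (2.2), $V'+U\sim mV+U$ for some text $U$ supported by $\operatorname{supp}V$. By (2.1), we may enlarge $U$ to a multiple $k_0V$. Using this equivalence $k$ times gives

$$kV'+k_0V\ \sim\ (km+k_0)V\ \sim\ (km+k_0)\,pr\,T.$$

The text $kV'$ has $\exp\bigl(kmpr|T|H(Q)+o(k)\bigr)$ orderings. Letting $k\to\infty$ proves the claim.

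Let $Q_r$ maximize $H$ on $\Pi$. Since $\Pi$ contains the positive vector $V/|V|$, the maximizer is positive on $\operatorname{supp}V$. The vectors of $E$ have zero sum, so the first order condition says that $\log Q_r$ is orthogonal to $E$. In particular,

$$T(-\log Q_r)=|T|\,H(Q_r)\le\eta.$$

Let $Q$ be a pointwise limit of a subsequence of $(Q_r)$. It is a subprobability measure supported by $L(T)$, with $T(-\log Q)\le\eta$. It remains to check that $Q\in\mathcal M$.

Let $U\sim U'$. By Lemma 4.1, either both texts are supported by $L(T)$, or neither is. In the second case $Q^U=Q^{U'}=0$. In the first case, for large $r$ we have $U\le V_j$ for some $V_j\sim rT$. Then $V_j-U+U'\sim rT$, so that $U'-U\in E$ and $Q_r^U=Q_r^{U'}$. This identity passes to the limit. ∎

### A.3. Grammars presenting a group

We use two published estimates for a finitely supported probability measure $\nu$ on $G$.

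- If $\nu$ is symmetric, its support generates $G$, and $G$ does not have polynomial growth of degree at most $4$, then $\nu^{*\ell}(1)=O(\ell^{-5/2})$. This combines the theorems of Gromov and Varopoulos; see [18].
- Suppose that $G$ has polynomial growth of degree $d$, and that $\operatorname{supp}\nu$ contains $1$ and a symmetric generating set. If $\nu$ is *centred*, meaning that every homomorphism $G\to\mathbb R$ has mean zero, then $\nu^{*\ell}(1)\ge C^{-1}\ell^{-d/2}$ (Alexopoulos [1]).

*Proof of Theorem 7.2.* The categories are the elements $x\in G$, the elements $x\bullet$, and $\bullet$. Erasing the full stop, with $\bullet\mapsto1$, retracts $M$ onto $G$. So restriction from $\mathrm H^2(M;\mathbb R)$ to $\mathrm H^2(G;\mathbb R)$ is onto. A cocycle vanishing on $G\times G$ equals $\partial b$, where $b(x\bullet)=\sigma(x,\bullet)$ and $b=0$ elsewhere. So restriction is also injective.

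Cocycles on $G$ can be normalized so that $\sigma(1,\cdot)=\sigma(\cdot,1)=0$. By Theorem 4.2, every law then has the form

$$g(w\bullet)=\text{constant}+\omega(1,w).$$

Here $\omega(x,a)=\alpha(a)+\sigma(x,\bar a)$ is a weight on the edges of the Cayley graph, and $\omega(x,w)$ is its sum along the path from $x$ labelled by $w$. By (4.1), $\omega(x,w)=\omega(1,w)+\sigma(x,\bar w)$. In particular, the weight of a loop does not depend on its starting point.

*First point.* If $\sigma$ is weakly bounded, then $\omega$ is bounded on edges, and $g$ is dominated by a multiple of the length.

Conversely, if $|f|\le g_0$, then $f$ is the difference of the laws $f+g_0+\lambda|s|$ and $g_0+\lambda|s|$. For large $\lambda$, both are laws $g$ with $\sum_{L_G}e^{-g}<\infty$. It is enough to treat such a law. Put

$$Z(x)=\sum_{w\in D_0^*:\ x\bar w=1}e^{-\omega(x,w)},\qquad\pi(x,a)=e^{-\omega(x,a)}\frac{Z(x\bar a)}{Z(x)}.$$

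Prefixing a fixed path from $1$ to $x$ shows that $0<Z(x)<\infty$. Splitting off the first letter gives $\sum_a\pi(x,a)\le1$. Moreover

$$\pi(x,a)\,\pi(x\bar a,a^{-1})=e^{-\omega(1,aa^{-1})},$$

so $\log\pi$ is bounded. The cocycle $\sigma'=\sigma-\partial\log Z$ satisfies

$$\sigma'(x,\bar a)=-\log\pi(x,a)-\alpha(a)+\log Z(\bar a),$$

which is bounded in $x$. The identity $\sigma'(x,yz)=\sigma'(x,y)+\sigma'(xy,z)-\sigma'(y,z)$ extends this from generators to every second argument.

*Second point.* With $g$ as above, let $\mathfrak m$ be a right invariant mean on $G$, and put $\log\xi(a)=\mathfrak m\bigl(\log\pi(\cdot,a)\bigr)$. Jensen's inequality gives $\sum_a\xi(a)\le1$. The sum of $\log\pi$ along a loop $w$ is $-\omega(1,w)$, wherever the loop starts. Averaging over the starting point gives

$$e^{-\omega(1,w)}=\prod_j\xi(w_j).$$

So $g$ is obvious, and hence so is every dominated law. Taking $g=-\log P^*$ gives the form of $P^*$.

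*Third point.* Multiplying $\xi$ by $e^\chi$, for a homomorphism $\chi:G\to\mathbb R$, does not change the weights of loops. Choose $\chi$ to minimize the total mass, which is possible because $D_0$ is symmetric. We get $\xi=t\nu$, where $t\le1$ and $\nu$ is a centred probability measure. Under $P^*$, the event $|w|=\ell$ has probability proportional to $t^\ell\nu^{*\ell}(1)$.

Suppose that the growth has degree at most $4$. Alexopoulos' estimate applies to $\mu=(\delta_1+\nu)/2$, and the binomial formula gives

$$4\sum_{\ell\ge0}(\ell+1)\nu^{*\ell}(1)=\sum_{\ell\ge0}(\ell+1)\mu^{*\ell}(1)=\infty.$$

By Lemma 6.1, $P^*$ has finite mean length, so $t<1$. The length then has an exponential moment, and the word counts survive by the same lemma.

Otherwise, let $w_0=uu^{-1}$, where $u$ contains every letter and all the $u_r$ and $v_r$. Let $\nu$ now be the distribution of the letters of $w_0$, which is symmetric. By the first estimate, $Q(w\bullet)\propto\prod_j\nu(w_j)$ is a distribution on $L_G$ with finite mean length. Let $P$ be the distribution of $ww_0\bullet$ when $w\bullet$ has distribution $Q$. With $\xi$ as in the second point,

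$$P(-\log P^*)=Q(-\log P^*)+|w_0|\,\nu(-\log\xi)\ \ge\ H(Q)+|w_0|\,H(\nu)=P(-\log Q).$$

Hence $P^*=Q$, and all the words of the suffix $w_0$ are lost. ∎

### A.4. The run-on sentence

Once the class has been identified, we combine two known methods. One is the single large jump principle for stretched exponential tails [12]. The other is the exponential tilting of a walk with large area [8, 14]. A related condensation of area in one excursion is described in [17].

*Proof of Theorem 8.2.* We identify a sentence $wc\bullet$ with $w$, and put $\gamma=2\sqrt W$.

*Step 1: the class.* We claim that it consists of all texts of $n$ sentences with $\sum k=\sum A=n$.

The string $(ab)^k$ has heights $z_j=j\bmod2$. In a text with these totals, the differences $y_j-z_j$ are even, and their sum over all sentences is zero. If they do not all vanish, the text has a peak $ab$ at height at least $2$ and a valley $ba$ at height at most $-1$. These occurrences are disjoint, and swapping them lowers $\sum|y_j-z_j|$ by four. We thus reach a text made of strings $(ab)^k$. Exchanges of $c$ with $abc$ then make every $k$ equal to one, proving the claim.

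The ordered equilibrium text is therefore an i.i.d. sample from $P^*$, conditioned on the event $E_n=\{\sum k=\sum A=n\}$. We write $\mathbb P$ for the unconditioned probability.

*Step 2: tilting.* Code $a$ and $b$ by steps $\epsilon_j=\pm1$. For even $\ell\ge2$, put $p_j=\theta(\ell+1-2j)/\ell$. Under $\mu_\ell$, let the $\ell$ steps be independent, with probabilities $e^{p_j\epsilon_j}/(2\cosh p_j)$.

When $y_\ell=0$, we have $\sum_jp_j\epsilon_j=2\theta A/\ell$. Also $2\cosh\theta=\sqrt6$, and $\sum_j\varphi(p_j)=\ell W/(2\theta)+O(1)$. Hence, uniformly over the strings of length $\ell$ with $y_\ell=0$,

$$P^*(w)=\mu_\ell(w)\exp\left[-\frac\gamma2\left(\frac\ell\tau+\frac{\tau A}{\ell}\right)+O(1)\right].\tag{A.1}$$

Let $\Gamma(t)=\varphi(\theta(1-2t))/(2\theta)$, so that $\int_0^1\Gamma=\tau^{-2}$. Put $d(w)=\max_j|y_j/\ell-\Gamma(j/\ell)|$. Under $\mu_\ell$, the mean of $y_j$ is $\ell\,\Gamma(j/\ell)+O(1)$. For each $\eta>0$, Hoeffding's inequality gives constants $C_\eta,c_\eta>0$ such that

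$$\mu_\ell(d>\eta)\le C_\eta e^{-c_\eta\ell}.\tag{A.2}$$

Since $p_{\ell+1-j}=-p_j$, the variable $y_\ell$ is the difference of two i.i.d. variables taking $\ell/2+1$ values. Thus $\mu_\ell(y_\ell=0)\ge1/\ell$.

Now sum (A.1) over the strings with $A\ge x$. Each length $\ell\le4\tau\sqrt x$ contributes $O(e^{-\gamma\sqrt x})$, and the other lengths contribute $O(e^{-2\gamma\sqrt x})$ in total. Therefore

$$P^*(A\ge x)\le e^{-(\gamma+o(1))\sqrt x}.\tag{A.3}$$

*Step 3: a lower bound for $\mathbb P(E_n)$.* Fix $\delta>0$, and take an even $\ell\sim(1+\delta)\tau\sqrt n$. By (A.2), for large $n$ the event $\{y_\ell=0,\ n\le A\le(1+\delta)^3n\}$ has $\mu_\ell$-probability at least $1/(2\ell)$. By (A.1), for large $n$,

$$P^*(|w|=\ell,\ A\ge n)\ge e^{-\gamma(1+\delta)^2\sqrt n}.$$

With $k=\ell/2$, the numbers of strings with $A=k^2,k^2-2,\dots,-k^2$ are the coefficients of a Gaussian binomial coefficient. They are symmetric and unimodal by Sylvester's theorem [15]. So, if $n'\in\{n,n+1\}$ has the parity of $k$,

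$$P^*(|w|=\ell,\ A=n')\ge\ell^{-2}P^*(|w|=\ell,\ A\ge n).$$

Give these values to the first sentence. The others must have totals $(n-\ell/2,\ n-n')$. This point lies in the lattice $\{k\equiv A\bmod2\}$, within $O(\sqrt n)$ of the mean $(n-1,0)$. Under $P^*$, the vector $(k,A)$ has finite variance and takes the values $(0,0)$ and $(1,\pm1)$, which generate this lattice. By the local central limit theorem, the required totals have probability of order $1/n$. As $\delta$ is arbitrary,

$$\mathbb P(E_n)\ge e^{-(\gamma+o(1))\sqrt n}.\tag{A.4}$$

*Step 4: one sentence has large area.* Fix $\varepsilon\in(0,1)$ and $\gamma<\gamma'<\gamma/\sqrt{1-\varepsilon}$. Put $t=\gamma'/\sqrt n$ and $A'=\min\{A,(1-\varepsilon)n\}$. The distribution of $A$ is symmetric, so $P^*(A')\le0$. Also $tA'\le\gamma'\sqrt{(1-\varepsilon)A_+}$.

The inequality $e^u\le1+u+u^2e^{u_+}$ and (A.3) now give $P^*(e^{tA'})\le1+O(1/n)$. By Markov's inequality,

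$$\mathbb P\bigl(E_n,\ \text{every sentence has }A<(1-\varepsilon)n\bigr)=O(e^{-\gamma'\sqrt n}).$$

This is $o(\mathbb P(E_n))$ by (A.4).

*Step 5: its length and shape.* Fix $0<\eta<\tau/2$. Call $w$ *good* if $\bigl||w|/\sqrt n-\tau\bigr|\le\eta$ and $d(w)\le\eta$.

When $A\ge(1-\varepsilon)n$, the exponential factor in (A.1) is at most a constant times

$$\exp\left[-(1-\varepsilon)\frac\gamma2\left(u+\frac1u\right)\sqrt n\right],\qquad u=\frac{\ell}{\tau\sqrt n}.$$

If the length is not good, $u+1/u$ exceeds $2$ by an amount depending only on $\eta$. If the length is good but $d(w)>\eta$, (A.2) supplies a further factor $C_\eta e^{-c_\eta\tau\sqrt n/2}$. Summing over $\ell$ as for (A.3), we find $\delta_\eta>0$ such that, for all small $\varepsilon$ and large $n$,

$$P^*\bigl(A\ge(1-\varepsilon)n,\ w\text{ not good}\bigr)\le e^{-(\gamma+\delta_\eta)\sqrt n}.$$

Even after a union bound over the $n$ sentences, this is $o(\mathbb P(E_n))$.

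Finally, $P^*(|w|\ge x)=O((2/3)^{x/2})$. The probability that one sentence has $A\ge(1-\varepsilon)n$ while another has $|w|\ge\eta\sqrt n$ is thus at most

$$n^2\exp\left[-\left(\gamma\sqrt{1-\varepsilon}+\frac\eta2\log\frac32+o(1)\right)\sqrt n\right].$$

This is again $o(\mathbb P(E_n))$ when $\varepsilon$ is small enough.

Given $E_n$, with probability tending to one, some sentence is good and all the others have $|w|<\eta\sqrt n$. Since $\eta$ is arbitrary and $\tau\Gamma(t)=\varphi(\theta(1-2t))/\sqrt W$, this proves the statements on the lengths and the shape. The statement on the area follows from $\tau^2\int_0^1\Gamma=1$. ∎
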